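\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Thermodynamic Limit of the Energy Landscape\\ in Mean Field Spin Glass Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field spin glasses with Gaussian $p$-body couplings, $p\ge2$, as seen from a configuration which is chosen, after looking at the couplings, by an arbitrary rule symmetric in the sites. For every $\varepsilon>0$ there is a finite list of Gaussian planted models, independent of the rule and of the number $N$ of sites, with the following property. For large $N$, every rule can be coupled with a mixture of the listed models so that, in the mean, the chosen configurations differ on at most $\varepsilon N$ sites, and the largest difference between the two Hamiltonians is at most $\varepsilon N$. Conversely, every such mixture is realized within $\varepsilon$ by some rule, at every large size. Thus the set of all landscapes which can be seen from a configuration has an infinite volume limit. For the Ising $p$-spin models, including the Sherrington-Kirkpatrick model, we deduce that a single planted model describes the landscape seen from an equilibrium configuration to any given accuracy, and that the quenched Franz-Parisi free energy converges. These last results hold at every positive temperature, in zero field and wherever the free energy is differentiable in the field.
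\end{abstract}

\newpage

\section{Introduction}

The purpose of this paper is to take the infinite volume limit of the whole energy landscape of a mean field spin glass with Gaussian couplings, as it appears from any one of its configurations.

Guerra and Toninelli \cite{GT} proved that the free energy and the ground state energy of the Sherrington-Kirkpatrick (SK) and even $p$-spin models converge. The limit is given by the Parisi formula \cite{G,T,P}. Recently, convergence without convexity was proved by Ho \cite{Ho}, and the limit was identified in \cite{CIM,BCHIM}. Many questions, however, concern the Hamiltonian around a configuration which depends on the disorder, such as an equilibrium sample \cite{FP}, the bottom of the deepest valley, or the state reached by some dynamics. Given such a configuration, the disorder is no longer Gaussian. The usual remedy is quiet planting \cite{AC,KZ}: one chooses the configuration first, and builds a Gaussian disorder around it. To our knowledge, descriptions of this kind have been available only for special rules, mainly in replica symmetric phases and in some spherical models \cite{S}.

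We show that planting is always possible, provided that auxiliary spins are planted too, together with their local fields. To any given accuracy, finitely many planted models describe all symmetric rules of choice, and the same models serve for all large sizes (Theorems \ref{main} and \ref{sel}). The approximation is a coupling under which the two Hamiltonians are uniformly close. It therefore applies to observables of any complexity, for example to energy barriers, which involve paths of unbounded length. With respect to any prescribed subexponential family of symmetric observables, satisfying a natural continuity condition, all the configurations fall into a bounded number of kinds (Theorem \ref{kinds}). For the Boltzmann rule of the Ising $p$-spin model, at a point of differentiability in the field, the limit is unique, whatever the replica symmetry breaking (Theorem \ref{gibbs}).

The main idea is to write the disorder as a sum of many independent parts, and to minimize a relative entropy for each part in turn, going backwards. The errors left in the different parts turn out to be nearly orthogonal, so that they do not add up. We then show that the resulting planted model has no more relative entropy than the original disorder, and that this entropy has a limit which does not depend on the sequence of sizes.

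Several ingredients have known ancestors. The notion of limit is analogous to local-global convergence of graphs \cite{HLS}, and the minimization recalls the closures of Shelah and Spencer \cite{SS}. Approximations by mixtures of tilted measures appear in \cite{CD,E}, under a low complexity assumption which fails for spin glasses. We use weak regularity \cite{FK}, Gaussian conditioning on local fields as in \cite{B}, and tree polynomials as in \cite{MW,JP}. The convergence of the entropy follows the Hamilton-Jacobi approach to inference \cite{CMX}, with monotonicity in place of the convexity used there.

The paper is organized in five sections. Section 2 defines landscapes and planted models. Section 3 contains the main theorems and their proofs. In Section 4 we apply them to general observables and to equilibrium configurations. Section 5 discusses what remains open.

\section{The structure of landscapes and planted models}

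Fix $p\ge2$. The couplings form a tensor $J\in(\R^N)^{\otimes p}$, whose $p$ indices we call slots. We denote by $\gamma$ the standard Gaussian measure on any Euclidean space. For Ising spins, and $J$ with law $\gamma$, we put
\[
H_N(\sigma,J)=-N^{-\frac{p-1}2}\langle J,\sigma^{\otimes p}\rangle-h\sum_i\sigma_i,\qquad
Z_N(J)=\sum_\sigma e^{-\beta H_N(\sigma,J)},
\]
and $\alpha_N(\beta,h)=N^{-1}E\log Z_N$. Up to normalization, $p=2$ is the SK model.

Besides the Euclidean norm $|J|$, we use the norm $\|J\|$, which is the maximum of $\langle J,y^1\otimes\dots\otimes y^p\rangle$ over unit vectors, and the cut norm
\[
\cut J=N^{-\frac{p+1}2}\max_{y^k\in[-1,1]^N}\langle J,y^1\otimes\dots\otimes y^p\rangle
\le \frac{\|J\|}{\sqrt N}\le\frac{|J|}{\sqrt N}.
\]
Notice that $\max_\tau|H_N(\tau,J)-H_N(\tau,J')|\le N\cut{J-J'}$. We recall the standard bound
\begin{equation}\label{tail}
\gamma\bigl(\|J\|\ge(c_p+u)\sqrt N\bigr)\le e^{-Nu^2/2},\qquad u\ge0.
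\end{equation}

Let $\Sigma$ be a finite set. For example, $\Sigma=\{\pm1\}^s$ describes $s$ Ising configurations at once. A law of $(\sigma,J)$, with $\sigma\in\Sigma^N$, is \emph{symmetric} if it is invariant under the permutations of the sites. A \emph{selection} is a symmetric law under which $J$ has law $\gamma$. It represents an arbitrary, possibly randomized, rule for choosing $\sigma$ from $J$. The distance between two laws is
\[
W(\nu,\nu')=\inf E\bigl(d(\sigma,\sigma')+\cut{J-J'}\bigr),
\]
where $d$ is the fraction of differing sites, and the infimum runs over all couplings.

A \emph{coloring} $A$ maps the sites to a finite set of colors, which never depends on $N$. It \emph{refines} $A'$ if $A'_i$ is a fixed function of $A_i$. Let $\pi_A$ be the projection of $\R^N$ which averages over each color class. For any projection $Q$ we write $Q^\perp=1-Q$. The \emph{local fields} of $J$ along $A$ are the vectors obtained by contracting all slots but one with normalized indicators of classes. They are the columns of a matrix $\mathsf F_AJ$ with $N$ rows. Knowing them is the same as knowing $P_AJ$, where $P_A$ is the orthogonal projection
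\begin{equation}\label{PA}
P_A=\pi_A^{\otimes p}+\sum_{k=1}^p\pi_A^{\otimes(k-1)}\otimes\pi_A^\perp\otimes\pi_A^{\otimes(p-k)} .
\end{equation}
It increases under refinement. Both $P_A$ and $P_A^\perp$ have norm at most $2p$ for $\|\cdot\|$ and for $\cut\cdot$, whatever $A$ is. Moreover $|P_AJ|\le|\mathsf F_AJ|\le C\|J\|$, with $C$ depending on the number of colors.

A \emph{planted model} $T$ consists of a finite set $\mathcal C$ with a positive probability vector $\rho$, a map $\varsigma:\mathcal C\to\Sigma$, a map $a$ from $\mathcal C$ onto a finite set, a function $\mathsf m:\mathcal C^p\to\R$, and a number $0<\theta<1$. At size $N$, draw $x\in\mathcal C^N$ uniformly among the colorings with prescribed class sizes $N\rho_c+O(1)$, and put
\begin{gather*}
(m_x)_{i_1\dots i_p}=N^{-\frac{p-1}2}\mathsf m(x_{i_1},\dots,x_{i_p}),\\
\Pi_x=\sum_{k=1}^p\pi_{a(x)}^{\otimes(k-1)}\otimes\pi_x^\perp\otimes\pi_{a(x)}^{\otimes(p-k)}.
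\end{gather*}
Then $\Pi_x$ is a projection, $\Pi_xm_x=0$, and $P_{a(x)}-\Pi_x$ is a projection of bounded rank. We call $\nu_N^T$ the law of $(\sigma,Y)$, where
\begin{equation}\label{planted}
\sigma_i=\varsigma(x_i),\qquad Y=m_x+(1-\theta\Pi_x)^{1/2}g,
\end{equation}
and $g$ is an independent standard Gaussian tensor. The expectation is denoted by $E_T$. Thus one shifts the mean of the disorder, and reduces the variance of its local fields. Given $x$, the density of $Y$ with respect to $\gamma$ is
\begin{equation}\label{dens}
\mathcal L_x(y)=\mathrm{const}\cdot\exp\Bigl(\langle m_x,y\rangle-\frac{\theta}{2(1-\theta)}|\Pi_xy|^2\Bigr).
\end{equation}

Finally, if $X$ lies in an $\mathcal F$-measurable subspace, let $D(X|\mathcal F)$ be the expected relative entropy of its conditional law with respect to $\gamma$ on that subspace. We use three facts.
\begin{itemize}
\item[(D1)] $D(X|\mathcal F)$ increases with $\mathcal F$. Adjoining a variable with $M$ values adds at most $\log M$. Adjoining a variable produced from $\mathcal F$ and fresh randomness adds nothing.
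\item[(D2)] For orthogonal components, $D(X,X'|\mathcal F)=D(X|\mathcal F)+D(X'|\mathcal F,X)$.
\item[(D3)] By Talagrand's inequality \cite{T2}, one can produce from $\mathcal F$, $X$ and fresh randomness a vector $g$, which is standard Gaussian on the subspace given $\mathcal F$, with $E|X-g|^2\le2D(X|\mathcal F)$.
\end{itemize}

\section{Control of the infinite volume limit}

Consider a sequence of sizes $N\to\infty$, and symmetric laws $\nu_N$ under which $J$ has density at most $e^{C_0N}$ with respect to $\gamma$. In Sections \ref{reg} and \ref{entropy}, ``$\lim$'' is the limit along a fixed free ultrafilter on this sequence. Constants $C_*$ depend only on $p$ and $C_0$. Constants $C$ may depend on all the parameters already chosen, but not on $N$.

\subsection{A regularity lemma}\label{reg}

Fix an integer $K$ and $0<\eta\le1/K$. Write $J=K^{-1/2}(J_1+\dots+J_K)$, where $\mathbf J=(J_1,\dots,J_K)$ is drawn, given $(\sigma,J)$, from the standard Gaussian law conditioned on this sum. Then $\mathbf J$ too has density at most $e^{C_0N}$. By (\ref{tail}), the norms $\|J\|$ and $\|J_k\|$ exceed $(C_*+u)\sqrt N$ with probability at most $e^{-N(1+u^2)/2}$.

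We choose random colorings $A_{K+1}=\sigma,A_K,\dots,A_1$, each refining the previous one, and keep the records
\[
\mathcal R_k=(A_k,\,P_{A_k}J_k,\dots,P_{A_K}J_K),\qquad \mathcal R_{K+1}=\sigma .
\]
At step $k$, let $d_k$ be the infimum of
\begin{equation}\label{dk}
\lim\frac1N D\bigl(P_A^\perp J_k\,\big|\,J_{<k},\mathcal R_{k+1},A,P_AJ_k\bigr)
\end{equation}
over all sequences of random colorings $A$ refining $A_{k+1}$, with any finite set of colors and any joint law with $(J_{\le k},\mathcal R_{k+1})$. Let $A_k$ attain it within $\eta/K$, and produce $A_k$ from $(J_{\le k},\mathcal R_{k+1})$ and fresh randomness. The numbers $d_k$ are finite. Indeed $D(\mathbf J|\sigma)=O(N)$, and (D1), (D2) give
\[
D\bigl(J_{<k},P_A^\perp J_k\,\big|\,\mathcal R_{k+1},A,P_AJ_k\bigr)\le D(J_{\le k}|\mathcal R_{k+1})+O(N).
\]

Put $S=A_1$, $P=P_S$ and $\mathcal R=(S,P\mathbf J)$, where projections act on each component of $\mathbf J$. Notice that $\mathcal R$ determines all the $\mathcal R_k$. By (D2),
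\[
D(P^\perp\mathbf J|\mathcal R)\le D\bigl((P_{A_k}^\perp J_k)_{k\le K}\,\big|\,\mathcal R_1\bigr)
=\sum_kD(P_{A_k}^\perp J_k|J_{<k},\mathcal R_1).
\]
In the $k$-th term we may replace $\mathcal R_1$ by $\mathcal R_k$, because $\mathcal R_1$ is produced from $(J_{<k},\mathcal R_k)$ and fresh randomness. Hence
\begin{equation}\label{upper}
\lim\frac1N D(P^\perp\mathbf J|\mathcal R)=\sum_k\lim\frac1N D(P^\perp J_k|J_{<k},\mathcal R)\le\sum_kd_k+\eta .
\end{equation}
On the other hand, if $B$ refines $S$ and $\mathcal G$ contains $(J_{<k},\mathcal R,B,P_BJ_k)$, then (D1) and the definition of $d_k$ give
\begin{equation}\label{lower}
\lim\frac1N D(P_B^\perp J_k|\mathcal G)\ge d_k .
\end{equation}
In particular, the $k$-th term of the middle sum in (\ref{upper}) is at most $d_k+\eta$.

Now we go forwards, and construct Gaussian tensors $g_k$ and successive refinements $B_0=S,B_1,\dots,B_K$. Suppose that $g_{<k}$ and $B_{k-1}$ have been produced from $(\mathcal R,J_{<k})$ and fresh randomness, and let $\mathcal F_k$ be generated by all these variables. By (D2), (\ref{lower}) and the last remark,
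\[
\lim N^{-1}D\bigl((P_{B_{k-1}}-P)J_k\,\big|\,\mathcal F_k\bigr)\le\eta .
\]
Apply (D3) first to this component, and then conditionally to $P_{B_{k-1}}^\perp J_k$. We get
\[
P^\perp J_k=g_k+w_k+v_k,\qquad v_k=P_{B_{k-1}}^\perp(J_k-g_k),
\]
where $g_k$ is standard on the range of $P^\perp$ given $\mathcal F_k$, $\lim E|w_k|^2/N\le2\eta$, and $\lim E|v_k|^2/N<\infty$. The last bound may be enormous. However, $\lim E\max_k\|v_k\|/\sqrt N\le C_*$.

The weak regularity lemma \cite{FK} gives, for every $\zeta>0$, a refinement $B_k$ of $B_{k-1}$, with a bounded number of colors, such that
$\cut{v_k-\pi_{B_k}^{\otimes p}v_k}\le\zeta|v_k|/\sqrt N$.
Indeed, as long as this fails, refining by the $p$ maximizing sign vectors raises $|\pi^{\otimes p}v_k|^2$ by $\zeta^2|v_k|^2$. We choose $\zeta$ so that the expected error is at most $1/K$.

Here is the reason why the $v_k$ do not add up. Let $y^j\in[-1,1]^N$, and put $\delta_k=\pi_{B_k}-\pi_{B_{k-1}}$. Expand $\langle v_k,\bigotimes_j(\pi_{B_{k-1}}+\delta_k)y^j\rangle$. The terms with at most one factor $\delta_k$ vanish, since $P_{B_{k-1}}v_k=0$. The sum of the others is at most
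\[
2^p\,\|v_k\|\,N^{\frac{p-2}2}\sum_j|\delta_ky^j|^2 .
\]
The projections $\delta_k$ are mutually orthogonal, so that $\sum_k|\delta_ky^j|^2\le N$. It follows that $\lim E\cut{\sum_kv_k}\le C_*$, uniformly in $K$. We divide by $\sqrt K$, and complete $K^{-1/2}\sum_kg_k$ with a fresh Gaussian in the range of $P$. We have proved the following.

\begin{lemma}\label{regular}
There is a standard Gaussian tensor $g$, independent of $\mathcal R$, such that
\[
\lim E\cut{P^\perp(J-g)}\le C_*K^{-1/2}+\sqrt{2K\eta}.
\]
\end{lemma}

\subsection{Exploration by local fields}

We will need to know that certain functions of a Gaussian tensor can be predicted from finitely many rounds of local fields. Let $x$ be a fixed coloring whose nonempty classes have at least $cN$ sites. Let $g$ be a standard Gaussian tensor, and $G$ an independent standard Gaussian $N\times N$ matrix. An \emph{exploration} is a sequence of successive refinements $B_1=x,B_2,\dots,B_r$, where $B_{j+1}$ is a function of $(G,B_j,P_{B_j}g)$. Given these data, $P_{B_j}^\perp g$ is still standard Gaussian on its range.

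\begin{lemma}\label{explore}
Let $\phi(g,G)$ be smooth and invariant under the permutations which preserve $x$. Assume that its derivative in the direction of any tensor or matrix $\mathsf T$ is bounded by $C(\sqrt N+\|g\|)\|\mathsf T\|$. For $0<\theta<1$ let
\[
\Phi(g,G)=\hat E\,\phi\bigl(\sqrt\theta g+\sqrt{1-\theta}\,\hat g,\ \sqrt\theta G+\sqrt{1-\theta}\,\hat G\bigr),
\]
where $\hat E$ averages over independent copies $\hat g,\hat G$. Then for every $\zeta>0$ and $N\ge N_0$ there is an exploration with
\[
E|\pi_{B_r}^\perp\nabla_G\Phi|^2\le\zeta N .
\]
Here $r$, $N_0$ and the number of colors depend only on $p,c,C,\theta,\zeta$.
\end{lemma}

\begin{proof}
A \emph{diagram} $\Gamma$ has $v$ vertices, colored by the nonempty classes of $x$, a list of edges, and a list of open slots, each attached to a vertex. An edge is a $p$-tuple of vertices, standing for $g$, or a pair, standing for $G$. Repetitions are allowed, and every vertex meets an edge or an open slot. Let $e_\Gamma$ be $N^{-v/2}$ times the sum, over injective color preserving maps from vertices to sites, of the corresponding basis tensors. Then $1/C\le|e_\Gamma|\le1$. Contracting the edges with the Wick product of the Gaussian variables gives a random tensor $\mathsf T_\Gamma$, indexed by the open slots. By hypercontractivity, $|\mathsf T_\Gamma|$ has bounded moments. We need two facts.

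(a) \emph{If two open slots meet the same connected component, then $E\|\mathsf T_\Gamma\|^4\le C/N$.} View $\mathsf T_\Gamma$ as a matrix $M$, with one of the two slots as row index, so that $\|\mathsf T_\Gamma\|^4\le\tr(MM^T)^2$. This trace involves four copies of $\Gamma$, glued cyclically along the open slots. A Wick pairing matches edges of different copies, and contributes at most $N^{b-2v}$, where $b$ counts the groups of identified vertices. Every group has at least two elements. If all had exactly two, each connected component would be matched to a single other copy. This is impossible, since our two slots are glued to different copies. Hence $b<2v$.

(b) \emph{If a component $\Gamma_1$ has exactly one open slot, and $\Gamma_2$ is the rest, then $E|\mathsf T_\Gamma-\mathsf T_{\Gamma_1}\otimes\mathsf T_{\Gamma_2}|^2\le C/N$.} First, $|e_\Gamma-e_{\Gamma_1}\otimes e_{\Gamma_2}|^2\le C/N$. The other terms of the product formula for Wick polynomials contract a nonempty set of edges of $\Gamma_1$ with $e_{\Gamma_2}$. View $e_{\Gamma_1}$ as a matrix from these edges to its remaining indices. By connectedness, some vertex occurs on both sides. The matrix is block diagonal in the site of this vertex, with blocks of Euclidean norm at most $N^{-1/2}$. This proves (b).

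By invariance, the Hermite expansion of $\phi$ has the form $\sum c_\Gamma\mathsf T_\Gamma$, over diagrams without open slots. We take the symmetric kernels $\sum c_\Gamma e_\Gamma$, and recall that distinct $e_\Gamma$ are orthogonal. Let $\Gamma^f$ be $\Gamma$ with the edge $f$ replaced by open slots. Then $\nabla\mathsf T_\Gamma=\sum_f\mathsf T_{\Gamma^f}$ and, if $\Gamma$ has $k$ edges,
\[
k!\,c_\Gamma|e_\Gamma|^2=E\langle\nabla\phi,\mathsf T_{\Gamma^f}\rangle\quad\text{for every edge }f.
\]
Our assumption gives $c_\Gamma=O(\sqrt N)$. By (a), it gives $c_\Gamma=O(N^{1/4})$ unless the removal of each edge separates all its slots, that is, unless $\Gamma$ is a forest. In $\Phi$ the terms of degree $k$ are multiplied by $\theta^{k/2}$, and $E|\nabla\phi|^2\le CN$. Therefore, up to an arbitrarily small error in $L^2$, the matrix $\nabla_G\Phi/\sqrt N$ is a bounded finite combination of terms $\mathsf T_{\Gamma^f}$ with $\Gamma$ a forest. Call \emph{tree vector} the tensor of a tree with one open slot, its root. By (b), it suffices to make $E|\pi_{B_r}^\perp y|^2$ arbitrarily small for finitely many tree vectors $y$.

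We use induction on the number of edges. Tree vectors without edges are constant on the classes of $x$. Suppose that $B_j$ gives an error at most $\epsilon$ for all trees with fewer than $j$ edges, and let $y=\mathsf T_\Gamma$ have $j$ edges. Put $\bar y=E(y|G,B_j,P_{B_j}g)$. The Gaussian Poincar\'e inequality gives
\[
E|y-\bar y|^2\le E|P_{B_j}^\perp\nabla_gy|^2 ,
\]
where the projection acts on the slots of the derivative. In a term $\mathsf T_{\Gamma^f}$ of $\nabla_gy$, each of the $p-1$ slots of $f$ pointing away from the root carries a smaller tree vector, by (b). Moreover $P_{B_j}^\perp$ is bounded by the sum of the projections $\pi_{B_j}^\perp$ acting on these slots. The Cauchy-Schwarz inequality gives $E|y-\bar y|^2\le C\sqrt\epsilon+C/N$. Finally $E\bar y_i^4\le C/N^2$, by symmetry and hypercontractivity. We obtain $B_{j+1}$ by refining $B_j$ with the values $\sqrt N\bar y_i$, truncated at a high level and rounded on a fine grid.
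\end{proof}

\subsection{The planted model and its entropy}\label{entropy}

We return to the coloring $S$ of Section \ref{reg}, and fix $0<\theta<1$ and $0<\delta<1/4$. Let $z_i$ be the rows of $\mathsf F_SJ$. They are $\mathcal R$-measurable, and $\sum_i|z_i|^2\le CN$ except with exponentially small probability. In the exceptional case we reset $z=0$.

Choose $c$ small, then $b$ large, then $c'$ small. Delete the classes of $S$ with fewer than $cN$ sites, and the sites with $|z_i|>b$. Give each remaining site the color $x_i=(S_i,\bar z_i)$, where $\bar z_i$ is $z_i$ rounded with mesh $1/b$. Then delete the classes of $x$ with fewer than $c'N$ sites. The remaining set $\Lambda$ has $n\ge(1-\delta)N$ sites, and each surviving class of $S$ has lost a fraction of its sites as small as we please.

A prime will denote restriction to $\Lambda$, and $P'=P_{S'}$. The normalized indicators of the surviving classes have changed very little. Hence the local fields of $J'$ along $S'$ differ from the corresponding columns of $\bar z$ by an arbitrarily small multiple of $\|J\|+\sqrt N$. By (\ref{PA}), $P'J'$ is obtained from these fields by a linear contraction. Applying the same map to $\bar z$, we get a tensor $\mu$ with
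\begin{equation}\label{mu}
\lim N^{-1}E|P'J'-\mu|^2\le\eta ,
\end{equation}
and $\|\mu\|\le C_*\sqrt N$ with probability tending to one. Moreover $\sqrt\theta\mu=m_x$ for a bounded function $\mathsf m$, which is determined by the class sizes of $x$.

We have thus defined an $\mathcal R$-measurable planted model on $\Lambda$, with $a(x)=S'$ and $\varsigma(x)=\sigma'$. Its parameters $(\rho,\mathsf m)$ range over a finite union of compact sets. If $g,\hat g$ are standard Gaussian, independent of each other and of $\mathcal R$, its disorder can be realized as
\begin{equation}\label{Y}
Y=\sqrt\theta\,(\mu+\Pi_x^\perp g')+\sqrt{1-\theta}\,\hat g' .
\end{equation}
Restriction maps the range of $P$ into that of $P'$. Therefore, with the $g$ of Lemma \ref{regular}, and using (\ref{mu}),
\begin{equation}\label{close}
\lim E\cut{J'-Y}\le C_*\bigl(K^{-1/2}+\sqrt{K\eta}+\sqrt{1-\theta}\bigr).
\end{equation}

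This estimate does not control the entropy of $Y$, because the number of colors is huge compared with the inverse of the error. We need a second coupling. For a map $\ell$ defined on $\Sigma$, acting site by site, let $D_\ell$ be the value of $D(Y|\ell(\sigma))$ in the planted model just defined, with its coloring drawn uniformly as in (\ref{planted}).

\begin{lemma}\label{quiet}
For every $\ell$,
\[
\lim\frac{ED_\ell}N\le\lim\frac{D(J|\ell(\sigma))}N+\delta\log\frac e\delta+\frac{C_*\eta}{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal O$ consist of $\ell(\sigma)$, $\Lambda$ and the class sizes of $x$. Put $F=\log\Av_{\tilde x}\mathcal L_{\tilde x}$, where the average runs over the colorings $\tilde x$ of $\Lambda$ compatible with $\mathcal O$. Then $\int e^Fd\gamma=1$, and $ED_\ell=EF(Y)$ by symmetry. For small $\lambda>0$ define
\[
F_\lambda(y,G)=\log\Av_{\tilde x}\,\mathcal L_{\tilde x}(y)\exp\bigl(\lambda\sqrt N\langle G,\pi_{\tilde x}\rangle\bigr),
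\]
so that $|F_\lambda-F|\le C\lambda\sqrt N\|G\|$. Put $\tilde G=\sqrt\theta G+\sqrt{1-\theta}\hat G$ and $\Phi(g',G)=\hat EF_\lambda(Y,\tilde G)$, and let $\omega$ be the corresponding Boltzmann average over $\tilde x$.

Given $\mathcal R$, Lemma \ref{explore} applies on $\Lambda$. Indeed, $\phi(g',G)$ is the mean of $F_\lambda(m_x+\Pi_x^\perp g'+\sqrt{1-\theta}\,\Pi_xg'',G)$ over a further Gaussian $g''$, and the derivative bound follows from (\ref{dens}). We have $\nabla_G\Phi=\lambda\sqrt{\theta N}\,\Theta$, where $\Theta=\hat E\omega(\pi_{\tilde x})$. So for every $\zeta>0$ there is an exploration $B_1,\dots,B_r$ with
\begin{equation}\label{Theta}
E|\pi_{B_r}^\perp\Theta|^2\le\zeta .
\end{equation}

We now couple $g$ with $J$ along this exploration. Extend each $B_j$ to all sites, using a separate copy of the colors of $S$ outside $\Lambda$, and put $B_0=S$. We build $\mathbf g=(g_1,\dots,g_K)$, and set $g=K^{-1/2}\sum_kg_k$. Draw $G$ and $P\mathbf g$ afresh. For $j=1,\dots,r$, the coloring $B_j$ is determined by what has been built so far. Produce $(P_{B_j}-P_{B_{j-1}})\mathbf g$ from the same component of $\mathbf J$ by (D3), conditionally on $\mathcal R$, $G$ and all earlier components of $\mathbf J$ and $\mathbf g$. Finally do the same for $P_{B_r}^\perp$. Then $\mathbf g$ is standard Gaussian and independent of $(\mathcal R,G)$.

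By (D1) and (D2), the $r+1$ entropies involved add up to $D(P^\perp\mathbf J|\mathcal R)$. By (D2) and (\ref{lower}), the last one is at least $N\sum_kd_k-o(N)$. By (\ref{upper}), the first $r$ have sum at most $\eta N+o(N)$, however long the exploration is. Restricting to $\Lambda$ and using (\ref{mu}), we find
\[
J'=\mu+\Pi_x^\perp g'+w+v,\qquad v=\bigl(P_{B_r}^\perp(J-g)\bigr)',
\]
with $\lim E|w|^2/N\le C_*\eta$ and $\lim E|v|^2/N\le C$. Moreover $\|v\|\le2p(\|J\|+\|g\|)$, and $v$ has no local fields along $B_r$. These constants, and those below, do not depend on $\lambda$ and $\zeta$.

Fix a slot $k$. Since its local fields vanish, $v$ is an orthogonal sum $\sum_{l\ne k}v_l$, with $v_l$ in the range of $\pi_{B_r}^\perp$ acting on slot $l$. If $\pi_{\tilde x}$ acts on slot $l$, then $\hat E\omega(|\pi_{\tilde x}v_l|^2)\le|\pi_{B_r}^\perp\Theta|\,|v|^2$. Summing over $k$ and $l$,
\[
\hat E\omega(|P_{\tilde x}v|^2)\le C\,|\pi_{B_r}^\perp\Theta|\,|v|^2 .
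\]
The left side is also at most $C\|v\|^2$. The geometric mean of the two bounds, H\"older's inequality and (\ref{Theta}) give $\lim E\omega(|P_{\tilde x}v|^2)/N\le C\zeta^{1/4}$. By (\ref{dens}),
\[
|\log\mathcal L_{\tilde x}(Y+\sqrt\theta v)-\log\mathcal L_{\tilde x}(Y)|\le C\bigl(\sqrt N+\|Y\|+\|v\|\bigr)|P_{\tilde x}v| .
\]
Put $X=Y+\sqrt\theta v$. Jensen's inequality for $\omega$ now yields
\begin{equation}\label{jensen}
\lim N^{-1}\bigl(EF(Y)-EF(X)\bigr)\le C(\lambda+\zeta^{1/8}).
\end{equation}

On the other hand, $X=\sqrt\theta(J'-w)+\sqrt{1-\theta}\,\hat g'$. Without $w$, the passage from $J'$ to $X$ would preserve $\gamma$. The variational principle, the chain rule and the convexity of relative entropy give
\[
EF(X)\le D(X|\mathcal O)\le D(J'|\mathcal O)+\frac{\theta\,E|w|^2}{2(1-\theta)} .
\]
There are at most $(e/\delta)^{\delta N}N^C$ choices of $\Lambda$ and of the class sizes. Hence $D(J'|\mathcal O)\le D(J|\ell(\sigma))+N\delta\log(e/\delta)+o(N)$, by (D1). It remains to let $\lambda$ and $\zeta$ go to zero in (\ref{jensen}).
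\end{proof}

\subsection{Convergence of the entropy}

So far the size of the system has been essentially fixed. Different sizes are compared through the following result.

\begin{theorem}\label{conv}
For every planted model $T$ and every map $\ell$, the limit
\[
\mathcal K_\ell(T)=\lim_{N\to\infty}N^{-1}D(Y|\ell(\sigma))
\]
exists. The same limit is obtained if the class frequencies and the function $\mathsf m$ depend on $N$ and converge to those of $T$. In particular, $\mathcal K_\ell$ is continuous in $(\rho,\mathsf m)$, and the convergence is locally uniform.
\end{theorem}

For constant $\ell$ we write simply $\mathcal K(T)$.

\begin{proof}
Fix the labels $\ell(\sigma)$, and let $\Av$ run over the compatible colorings $x$.

\emph{The enriched model.} Consider pairs $X=(Y,V)$, where $V=(V_1,V_2)$ is an $N\times d$ matrix, $V_1$ has the shape of $\mathsf F_{a(x)}Y$, and $V_2$ has the shape of the $N\times|\mathcal C|$ indicator matrix $1_x$. Let $\mathbb K$ be the cone of pairs $u=(t,q)$, with $t\ge0$ and $q$ a positive semidefinite $d\times d$ matrix. Under $\gamma_u$, the entries of $Y$ and the rows of $V$ are independent centered Gaussians, with variance $t$ and covariance $q$ respectively. Fix $1<\kappa<\kappa'<1/\theta$, and work on
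\[
\Omega=\{u\in\mathbb K:\ \kappa t+q_{11}<\kappa'\},
\]
where $q_{11}$ is the block corresponding to $V_1$. Put $y_x=\pi_x^\perp(\mathsf F_{a(x)}Y+V_1)$, and define a probability density with respect to $\gamma_u$ by
\[
\mathcal L_{x,u}(X)=\mathrm{const}\cdot\exp\Bigl(\langle m_x,Y\rangle+\langle1_x,V_2\rangle-\tfrac12\bigl\langle y_x,\,y_x(\theta^{-1}-t-q_{11})^{-1}\bigr\rangle\Bigr).
\]
Let $\mathcal Z_u=\Av\mathcal L_{x,u}$, let $\omega$ be the associated average over $x$, and put
\[
f_N(u)=\frac2N\,E\log\mathcal Z_u(X),\qquad X\text{ with law }\mathcal Z_u\gamma_u .
\]
By (\ref{dens}), we must show that $f_N(1,0)$ converges.

The gradient of $\log\mathcal L_{x,u}$ in $V$ is $s_x=(s_x^1,1_x)$, with $s_x^1=-y_x(\theta^{-1}-t-q_{11})^{-1}$. Since $\omega$ is the conditional law of the planted coloring, $|s_x|^2/N$ has bounded moments under $E\omega$, uniformly on $\Omega$. The gradient in $Y$ is $m_x+\mathsf F_{a(x)}^*s_x^1$. Its entries have the form
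$N^{-(p-1)/2}\langle\mathsf A_N,s_{x,i_1}\otimes\dots\otimes s_{x,i_p}\rangle$,
where $\mathsf A_N\in(\R^d)^{\otimes p}$ converges to some $\mathsf A$. Define
\[
\Xi(Q)=\langle\mathsf A,Q^{\otimes p}\mathsf A\rangle .
\]
On positive semidefinite matrices, $\Xi$ is increasing, and it is convex along positive semidefinite directions. Each term of $\mathsf A$ contains at most one factor from $s^1$. Thus $Q_{11}$ enters $\Xi$ only through $\sum_k\tr(Q_{11}^{kk}\bar Q^{\otimes(p-1)})$. Here $Q_{11}^{kk}$ is the block of the fields with free slot $k$, and $\bar Q$ is $Q_{22}$ expressed on the normalized indicators of the classes of $a$.

\emph{Compactness.} Under $\gamma_u$, the matrix $y_x$ has covariance $\pi_x^\perp\otimes(t+q_{11})$, and is independent of the two linear terms. A Gaussian convolution then shows that $\mathcal Z_{u+ru'}(X_r)$ is a martingale, if $X_r$ is a Brownian motion with covariance $u'=(t',q')\in\mathbb K$. Tilt the law by this martingale, and write $(U,M)=\nabla\log\mathcal Z$. By It\^o's formula, $(U,M)$ is a martingale with diffusion coefficient $\nabla^2\log\mathcal Z$, while $\log\mathcal Z$ has drift $\frac12(t'|U|^2+\tr q'M^TM)$. Consequently
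\begin{equation}\label{grad}
\nabla f_N=N^{-1}E\bigl(|U|^2,\ M^TM\bigr).
\end{equation}
This gradient is bounded, belongs to $\mathbb K$, and is increasing for the order defined by $\mathbb K$. By Jensen's inequality, $Q=\nabla_qf_N$ satisfies $\bar Q\le1$. Taking $u'=(1,1)$, we also get, on interior compact sets,
\begin{equation}\label{hess}
\int E|\nabla^2\log\mathcal Z_u|^2\,du\le CN .
\end{equation}

The $f_N$ are semiconvex in the interior of $\Omega$, locally uniformly in $N$. To see this, rescale $X$ so that $\gamma_u$ becomes $\gamma$. Write the rescaled variable $\tilde X_u$, given $x$, as its mean plus the square root of its covariance applied to a fixed Gaussian. This square root differs from the identity in rank $O(N)$, so that the first two $u$-derivatives of $\tilde X_u$ are $O(\sqrt N)$ in $L^2$. Let $\psi$ be $\log\mathcal Z_{u_0}$ in the rescaled variable. Then $Nf_N(u)/2\ge E\psi(\tilde X_u)$, with equality at $u_0$. Since $\nabla^2\psi\ge-C$ and $E|\nabla\psi|^2\le CN$, the function $f_N$ lies above its tangent at $u_0$ minus $C|u-u_0|^2$.

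Let $f$ be a subsequential limit of $f_N$. It is Lipschitz and locally semiconvex, and the gradients converge wherever $f$ is differentiable.

\emph{The initial condition.} At $t=0$ and $q>0$, compare the law of $V$ with the product law obtained by drawing the $x_i$ independently, given their labels, and by replacing $\pi_x^\perp$ with $1$ in the covariance. The first change costs $O(\log N)$ in relative entropy. The second has bounded rank and costs $O(1)$. So $f_N(0,q)$ equals, up to $o(1)$, an average of one site expectations, which converges. Hence $f(0,\cdot)$ does not depend on the subsequence.

\emph{The equation.} We claim that
\begin{equation}\label{HJ}
\partial_tf=\Xi(\nabla_qf)\quad\text{almost everywhere}.
\end{equation}
For two replicas put $R=s_x^Ts_{\tilde x}/N$. By (\ref{grad}), $\partial_tf_N=E\omega^{\otimes2}\Xi(R)+o(1)$, and $\nabla_qf_N$ is the mean of $R$. It suffices to show that $R$ concentrates.

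The covariance of $s_x$ under $\omega$ is $\nabla_V^2\log\mathcal Z$ plus a bounded operator. Therefore
\[
\omega^{\otimes2}|R-M^TM/N|^2\le CN^{-2}\bigl(1+|\nabla^2\log\mathcal Z|\bigr)\,\omega(|s_x|^2).
\]
By (\ref{hess}), the mean of this expression tends to zero for almost every $u$, along a further subsequence. Next, $\log\mathcal Z$ has variance $O(N)$. This follows from the Poincar\'e inequality given the planted coloring, because the conditional mean does not depend on that coloring, by symmetry. By the formula for the drift, with $u'=(0,q')$, the average of $\tr(q'M^TM)/N$ over $0\le r\le r_0$ has vanishing variance. Finally,
\[
N^{-1}E|M_r-M_0|^2=\tr\nabla_qf_N(u+ru')-\tr\nabla_qf_N(u).
\]
If $f$ is differentiable at $u$, this vanishes as $N\to\infty$ and then $r\to0$. Thus $M^TM/N$ concentrates, and (\ref{HJ}) follows.

\emph{Points of nondifferentiability.} At an interior point, the extreme points of the subdifferential $\partial f$ are limits of gradients satisfying (\ref{HJ}). We claim that
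\begin{equation}\label{super}
\Xi(Q)-b\le0\quad\text{for all }(b,Q)\in\partial f .
\end{equation}
Since the gradient is increasing, $f(u+u'+u'')+f(u)\ge f(u+u')+f(u+u'')$ for $u',u''\in\mathbb K$. This inequality passes to directional derivatives. It therefore holds for the support function $k$ of $\partial f$, and for those of its exposed faces, iteratively.

Choose $e$ in the interior of $\mathbb K$ at which $k$ is differentiable. For $u'\in\mathbb K$ we have $k(e+ru')-k(e)\ge rk(u')$, and so $\langle\nabla k(e),u'\rangle\ge k(u')$. Since $\mathbb K$ is self-dual, $\nabla k(e)$ is a greatest element of $\partial f$. If $\partial f$ is not a point, some nonzero direction in $\mathbb K$ is therefore parallel to its affine hull. Along this direction $\Xi(Q)-b$ is convex. Its maximum is then attained on the relative boundary, hence on a proper exposed face. By induction on the dimension it is attained at an extreme point, which proves (\ref{super}).

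\emph{Uniqueness.} Let $f,\tilde f$ be two subsequential limits. Their difference vanishes at $t=0$, and so it is bounded. For $\epsilon,\epsilon'>0$ put
\[
\chi=\epsilon t+\epsilon'\bigl(\tr q-\log\det q+\tr(\kappa'-\kappa t-q_{11})^{-1}\bigr)\ge0 .
\]
Then $f-\tilde f-\chi$ attains its maximum. Suppose that this happens at $t>0$. Comparing directional derivatives, we get $\partial f\subset\partial\tilde f+\nabla\chi$ there. Take an extreme point $(\Xi(Q),Q)$ of $\partial f$, and put $Q'=Q-\nabla_q\chi$. Let $\Delta=\epsilon'(\kappa'-\kappa t-q_{11})^{-2}$, placed in the first block, so that $Q\le Q'+\epsilon'+\Delta$. By (\ref{super}) for $\tilde f$, the form of $\Xi$, and $\bar Q'\le1$,
\[
\epsilon+\kappa\tr\Delta=\partial_t\chi\le\Xi(Q)-\Xi(Q')\le C\epsilon'+(1+C\epsilon')\tr\Delta .
\]
This is false for small $\epsilon'$. The maximum is thus at $t=0$, and $f-\tilde f\le\chi$. Let $\epsilon'\to0$ and $\epsilon\to0$, and exchange $f$ and $\tilde f$. By continuity, $f=\tilde f$ on all of $\Omega$.
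\end{proof}

\subsection{The limit of the landscape}

We now put the pieces together. Given $\varepsilon$, choose $K$ large, $\theta$ rational and close to $1$, $\delta$ small, and then $\eta$ small. Section \ref{entropy} produces a random planted model on $\Lambda$. Round its parameters $(\rho,\mathsf m)$ to a fine finite net of rational points, and call $T$ the result.

Choose a coloring $\tilde x$ of all $N$ sites, with the class sizes prescribed by $T$, which agrees with $x$ on a fraction at least $1-2\delta$ of every class of either coloring. On vectors in $[-1,1]^N$, the operators $1,\pi_{\tilde x},\pi_{a(\tilde x)}$ differ from their counterparts on $\Lambda$ by at most $C_*\sqrt{\delta N}$ in norm. Recall also that $\|m_x\|\le C_*\sqrt N$ with high probability. Hence the two tensors (\ref{planted}), built from the same Gaussian, differ by at most $C_*\sqrt\delta$ in expected cut norm, when tensors on $\Lambda$ are extended by zero. The same bound holds for $J-J'$.

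Combine this with (\ref{close}), and apply a uniform random permutation of the sites. We see that $\nu_N$ is within $\varepsilon$ of a mixture of the laws $\nu_N^T$. By Lemma \ref{quiet} and Theorem \ref{conv}, the mean of $\mathcal K_\ell(T)$ is at most $D(J|\ell(\sigma))/N+\varepsilon$. Since only finitely many $\ell$ are inequivalent, all these bounds hold together for infinitely many sizes of our sequence.

The list of models can be made uniform. Enumerate the planted models with rational parameters. If for every $j$ there were a size $N_j\ge j$ and a law for which the first $j$ models do not suffice, this sequence would contradict what we have just proved. We have reached our main result.

\begin{theorem}\label{main}
Let $p\ge2$, a finite set $\Sigma$, $C_0\ge0$ and $\varepsilon>0$ be given. There are planted models $T_1,\dots,T_n$ and an integer $N_0$ with the following property. For every $N\ge N_0$, and every symmetric law $\nu$ of $(\sigma,J)$ under which $J$ has density at most $e^{C_0N}$ with respect to $\gamma$, there is a probability vector $\lambda$ such that
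\[
W\Bigl(\nu,\sum_i\lambda_i\nu_N^{T_i}\Bigr)\le\varepsilon,\qquad
\sum_i\lambda_i\mathcal K_\ell(T_i)\le\frac{D(J|\ell(\sigma))}N+\varepsilon\quad\text{for all }\ell .
\]
\end{theorem}

Let us apply it, with accuracy $\epsilon$, to a selection. Then $\sum_i\lambda_i\mathcal K(T_i)\le\epsilon$, and the models with $\mathcal K>\sqrt\epsilon$ have total weight at most $\sqrt\epsilon$. We remove them from the list, and give their weight to one of the others. By (\ref{tail}), this costs $O(\epsilon^{1/4})$ in the coupling. Conversely, (D3) shows that $\nu_N^T$ is within $\sqrt{2\mathcal K(T)}+o(1)$ of a selection. Since mixtures of selections are selections, we obtain the infinite volume limit of the set of all selections.

\begin{theorem}\label{sel}
For every $p\ge2$, finite $\Sigma$ and $\varepsilon>0$ there is a finite list of planted models such that, for all large $N$, the set of all selections and the set of all mixtures of the listed laws $\nu_N^T$ are within Hausdorff distance $\varepsilon$ for $W$.
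\end{theorem}

\section{Consequences for observables and for equilibrium states}

\subsection{General observables}

We call $\Psi(\sigma,J)$ an \emph{$L$-observable} if it is invariant under the permutations of the sites, and
\begin{gather*}
|\Psi(\sigma,J)-\Psi(\sigma,J')|\le L\cut{J-J'},\\
|\Psi(\sigma,J)-\Psi(\sigma',J)|\le L\bigl(1+\|J\|/\sqrt N\bigr)\sqrt{d(\sigma,\sigma')}.
\end{gather*}
No formula for $\Psi$ is assumed, and it may depend on $N$ in any way. One example is the height of the barrier between two configurations, that is, the minimum over all single flip paths joining them of the largest value of $H_N/N$. Another is $N^{-1}$ times the logarithm of the spectral gap of the Metropolis dynamics. If $\nu$ is a selection and $W(\nu,\nu')\le\epsilon\le1$, the means of $\Psi$ under $\nu$ and $\nu'$ differ by at most $C_*L\sqrt\epsilon$.

Let $\Psi_1,\dots,\Psi_M$ be $1$-observables. Then so is
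\[
\Psi=\min_T\max_j|\Psi_j-E_T\Psi_j| ,
\]
where $T$ runs over the list of Theorem \ref{sel}. Under $\nu_N^T$, given $x$, each $\Psi_j$ is an $N^{-1/2}$-Lipschitz function of $g$, whose mean does not depend on $x$. By Gaussian concentration, $E_T\Psi\le\sqrt{2\log(2M)/N}$. Apply Theorem \ref{sel} to the rule which picks a maximizer of $\Psi$ uniformly at random. This shows that there are only finitely many kinds of configurations.

\begin{theorem}\label{kinds}
For every $\varepsilon>0$ there is a finite list of planted models such that, for all large $N$, all $M$, and all deterministic $1$-observables $\Psi_1,\dots,\Psi_M$,
\[
E\max_{\sigma\in\Sigma^N}\ \min_T\ \max_{j\le M}\ |\Psi_j(\sigma,J)-E_T\Psi_j|\le\varepsilon+\sqrt{\frac{2\log(2M)}N},
\]
where $J$ has law $\gamma$.
\end{theorem}

The entropy bounds of Theorem \ref{main} allow us to count the configurations as well. For later use, we let a part of the configuration be frozen. Write $\Sigma=\Sigma_0\times\Sigma_1$ and $\sigma=(\xi,\tau)$, and let $r(\xi)$ be the vector of frequencies of $\xi$. For a planted model, let $r_T$ be the law of $\xi_i$ under $\rho$. Let $s(T)$ be the Shannon entropy of $\tau_i$ given $\xi_i$ under $\rho$, minus $\mathcal K_{\rm id}(T)$. We write $\mathcal K_\xi$ when $\ell(\xi,\tau)=\xi$.

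\begin{lemma}\label{count}
Given $L$, there is $L'$ with the following property. For every $\varepsilon>0$ there is a finite list of planted models such that, for all large $N$, all $\xi$ and all $L$-observables $\Psi$, the quantity $N^{-1}E\log\sum_\tau e^{N\Psi(\xi,\tau,J)}$ is within $\varepsilon$ of the maximum over the list of
\begin{equation}\label{var}
E_T\Psi+s(T)-L'\sqrt{\mathcal K_\xi(T)}-L'\sqrt{|r_T-r(\xi)|}.
\end{equation}
For every fixed planted model, (\ref{var}) is a lower bound up to $o(1)$.
\end{lemma}

\begin{proof}
The function $\Psi_0=N^{-1}\log\sum_\tau e^{N\Psi}$ is an $L$-observable of $(\xi,J)$. Denote Shannon entropy by $\Ent$. Under any law of $(\xi,\tau,Y)$, the Gibbs variational principle gives
\begin{equation}\label{gv}
E\Psi_0\ge E\Psi+N^{-1}\bigl(\Ent(\tau|\xi)-D(Y|\xi,\tau)\bigr).
\end{equation}
Use this for $\nu_N^T$. On the left, replace $Y$ by a standard Gaussian independent of $\xi$, by means of (D3), and then correct the frequencies of $\xi$. This gives the lower bound.

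For the upper bound, permute $\xi$ at random, and draw $\tau$ with weights $e^{N\Psi}$. Then $D(J|\xi)=0$, and (\ref{gv}) is an equality. By counting, $\Ent(\tau|\xi)/N$ is at most the mean empirical conditional entropy plus $o(1)$. Apply Theorem \ref{main}, with $\ell={\rm id}$ and with $\ell=\xi$. For the resulting mixture the two penalties in (\ref{var}) are small on average, by concavity of the square root. The average of (\ref{var}) is therefore at least $E\Psi_0-\varepsilon$.
\end{proof}

\subsection{The landscape seen from equilibrium}

Take $\Sigma=\{\pm1\}$, with nothing frozen, and $\Psi=-\beta H_N/N$. For each planted model, $E_T\Psi$ converges to an explicit polynomial in $\rho$ and $\mathsf m$. Lemma \ref{count} then shows that $\alpha_N(\beta,h)$ converges to the supremum $\alpha(\beta,h)$ of the limits of (\ref{var}), which recovers the existence of the free energy.

The function $\alpha$ is convex in $h$, and so it is differentiable outside a countable set. The point $h=0$ is not exceptional. Indeed, gauge symmetry and Jensen's inequality give $\alpha(\beta,h)\le\alpha(\beta,0)+\log\cosh\beta h$.

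Let $\nu_N^{\beta,h}$ be the selection in which $\sigma$ is drawn from the Boltzmann state. For $\beta'\ge0$ and a Lipschitz function $u$, the Franz-Parisi free energy \cite{FP} is the observable
\[
\Psi_{FP}(\sigma,J)=\frac1N\log\sum_\tau\exp\Bigl(-\beta'H_N(\tau,J)+Nu\Bigl(\frac{\sigma\cdot\tau}N\Bigr)\Bigr).
\]

\begin{theorem}\label{gibbs}
Let $p\ge2$ and $0<\beta<\infty$, and assume that $\alpha(\beta,\cdot)$ is differentiable at $h$, as is the case at $h=0$. For every $\varepsilon>0$ there is a single planted model $T$ such that
\[
W(\nu_N^{\beta,h},\nu_N^T)\le\varepsilon\quad\text{for all large }N .
\]
Moreover, under $\nu_N^{\beta,h}$, the free energy $\Psi_{FP}$ converges in $L^1$ to a constant, for every $\beta'$ and $u$.
\end{theorem}

\begin{proof}
Let $T$ attain the supremum defining $\alpha(\beta,h)$ within $\epsilon$. The relative entropy of $\nu_N^T$ with respect to $\nu_N^{\beta,h}$ equals
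\[
E_T\log Z_N(Y)-NE_T\Psi-\Ent(\sigma)+D(Y|\sigma).
\]
By (D3), the first term is at most $N(\alpha+L'\sqrt{\mathcal K(T)})+o(N)$. The relative entropy is therefore at most $\epsilon N+o(N)$.

Under $\nu_N^{\beta,h}$, the density of $J$ given $\sigma$ with respect to $\gamma$ is proportional to $e^{-\beta H_N(\sigma,J)}/Z_N(J)$, which is log-concave. This observation is also used in \cite{Ho,BCHIM}, where it is credited to Aronow and Lopatto. Such measures satisfy the logarithmic Sobolev and transport inequalities with the Gaussian constants \cite{OV}. Consequently, given the planted $\sigma$, we can couple $Y$ with this conditional law at a mean square distance $2\epsilon N+o(N)$. Changing $\sigma$ to $\sigma'$ multiplies the density by the exponential of a linear form of norm at most $2p\beta\sqrt{Nd(\sigma,\sigma')}$. By the same inequalities, the conditional law moves by at most this distance.

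It remains to couple the two configurations. Their laws are symmetric, so it suffices to compare magnetizations. If $m_T$ is that of $T$, the lower bound of Lemma \ref{count} gives
\[
\alpha(\beta,h')\ge\alpha(\beta,h)+\beta(h'-h)m_T-\epsilon\qquad\text{for }|h'-h|\le1 ,
\]
provided that $L$ was chosen to cover this range. By differentiability, $m_T\to\beta^{-1}\partial_h\alpha$ as $\epsilon\to0$. The Boltzmann magnetization converges in probability to the same value, by the exponential Markov inequality and the concentration of $\log Z_N$ at nearby fields. This proves the first statement.

Under any $\nu_N^T$ the observable $\Psi_{FP}$ concentrates. So it suffices to show that $E_T\Psi_{FP}$ converges for every $T$. Substituting (\ref{planted}), we write $\Psi_{FP}=N^{-1}\log\sum_\tau e^{N\Psi'(x,\tau,g)}$. In the averages which define $\Pi_x$, replace the class sizes in the denominators by their nominal values, given by $\rho$. This changes the mean by $o(1)$, and makes $\Psi'$ an $L$-observable, for some $L$, on the alphabet $\mathcal C\times\{\pm1\}$. It is affine in the sums of $g$ over products of classes of $(x,\tau)$, with coefficients continuous in the class frequencies. Hence $E_{T'}\Psi'$ converges for every planted model $T'$. Lemma \ref{count}, with $\xi=x$ frozen, shows that $E_T\Psi_{FP}$ is a Cauchy sequence.
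\end{proof}

\section{Conclusions and outlook}

For Gaussian $p$-body couplings, the landscapes which can be seen from a configuration are approximated by mixtures of finitely many planted models, and these models do not depend on the size of the system. No assumption on the organization of the states is needed, since its effects are absorbed by the auxiliary colors and their local fields.

Our argument gives no rate of convergence, and no explicit bound on the number of models. We have also not proved that energy barriers or relaxation times converge. The results reduce their behavior, uniformly over the configurations, to their means in planted models, but for such observables these means could still depend on $N$. Settling this point, and extending the regularity lemma to diluted models, are natural next steps.

\begin{thebibliography}{99}
\small
\bibitem{GT} F. Guerra, F. L. Toninelli, The thermodynamic limit in mean field spin glass models, Commun. Math. Phys. 230 (2002).
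\bibitem{G} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Commun. Math. Phys. 233 (2003).
\bibitem{T} M. Talagrand, The Parisi formula, Ann. of Math. 163 (2006).
\bibitem{P} D. Panchenko, The Parisi formula for mixed $p$-spin models, Ann. Probab. 42 (2014).
\bibitem{Ho} F.-H. Ho, Convergence of the free energy of vector spin glasses with non-convex interactions, arXiv:2609.39307.
\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, Free energy of non-convex multi-species spin glasses with centered Ising spins, arXiv:2606.16636.
\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, Free energy of non-convex vector spin glasses, arXiv:2610.18744.
\bibitem{FP} S. Franz, G. Parisi, Recipes for metastable states in spin glasses, J. Phys. I France 5 (1995).
\bibitem{AC} D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. FOCS (2008).
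\bibitem{KZ} F. Krzakala, L. Zdeborov\'a, Hiding quiet solutions in random constraint satisfaction problems, Phys. Rev. Lett. 102 (2009).
\bibitem{S} E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, Invent. Math. 210 (2017).
\bibitem{HLS} H. Hatami, L. Lov\'asz, B. Szegedy, Limits of locally-globally convergent graph sequences, Geom. Funct. Anal. 24 (2014).
\bibitem{SS} S. Shelah, J. Spencer, Zero-one laws for sparse random graphs, J. Amer. Math. Soc. 1 (1988).
\bibitem{CD} S. Chatterjee, A. Dembo, Nonlinear large deviations, Adv. Math. 299 (2016).
\bibitem{E} R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, Geom. Funct. Anal. 28 (2018).
\bibitem{FK} A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999).
\bibitem{B} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model, Commun. Math. Phys. 325 (2014).
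\bibitem{MW} A. Montanari, A. S. Wein, Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation, arXiv:2212.06996.
\bibitem{JP} C. Jones, L. Pesenti, Fourier analysis of iterative algorithms, arXiv:2404.07881.
\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, J. Xia, Statistical inference of finite-rank tensors, Ann. H. Lebesgue 5 (2022).
\bibitem{T2} M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996).
\bibitem{OV} F. Otto, C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000).
\end{thebibliography}

\end{document}
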